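\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\I{\mathbb{I}}
\def\P{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{FDP Control for NeuralFDR:\\ A Short Proof by Comparing Folds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a discovery threshold is learned from data, its error guarantee has to survive the learning. The \texttt{NeuralFDR} procedure of Xia, Zhang, Zou and Tse trains candidate thresholds on one set of hypotheses, selects among them on a second, and makes discoveries on a third. Their main theorem says that the false discovery proportion (FDP) then exceeds the nominal level by at most a small factor, with high probability. We give a short, self-contained proof. It compares the cross validation fold directly with the testing fold, using only the fact that two independent copies of a binomial count have nearly the same square root. Two applications of this fact and one line of algebra bound the FDP of every candidate at once. The bound has the original rate and explicit constants, and it holds for every sample size.
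\end{abstract}

\section{Introduction}
Large studies test many hypotheses together, and each hypothesis often comes with features that hint at whether it is a true signal. A p-value threshold that varies with these features can find more signals than the single threshold of Benjamini and Hochberg \cite{bh}. The risk is that a flexible threshold fits the noise and so hides its own false discoveries.

Xia, Zhang, Zou and Tse \cite{xia} handle this risk by cross validation. Suppose there are $n$ hypotheses, $M$ folds and at most $L$ candidate thresholds per fold, and let $\alpha$ be the nominal level. Their Theorem 1 states that, with probability at least $1-\beta$, \texttt{NeuralFDR} satisfies
\begin{equation}\label{eq:orig}
FDP<(1+\Delta)\alpha,\qquad \Delta=O\left(\sqrt{\frac{M}{\alpha n}\log\frac{ML}{\beta}}\right).
\end{equation}
Their proof passes through three population probabilities attached to each rule. Two Chernoff bounds show that a rule with bad population values is unlikely to be selected. After conditioning on the selected rule and reducing to a worst case, two more Chernoff bounds lead from the population values to the testing fold. Four deviation parameters are then tuned and combined in an asymptotic expansion.

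\paragraph{Contribution.}
We prove \eqref{eq:orig} for the same procedure under the same assumptions, without estimating any population quantity. First, each count on the testing fold has an independent copy on the cross validation fold, so the two can be compared directly. Second, on the square-root scale one additive error serves for all counts, large or small, so there is nothing to tune. Third, these comparisons hold for all candidates together, so the selection step needs no probabilistic analysis. The whole argument, including the tail bound it uses, is in Supp.\ Secs.~\ref{sec:pf_lemma} and \ref{sec:pf_thm}.

\paragraph{Related works.}
Feature-dependent thresholds are also learned by IHW \cite{ihw} and AdaPT \cite{adapt}. Estimating false discoveries by reflection is the idea behind \cite{bc,ac,adapt}. High-probability FDP bounds have been proved for AdaFDR \cite{adafdr}, a later and different procedure, and along nested sequences of rejection sets by Katsevich and Ramdas \cite{kr}. The closest work is \cite{xia} itself, which contains the only earlier proof of \eqref{eq:orig} that we know. We keep its conditioning on the training data, its use of null symmetry, and its union bound over folds and candidates.

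Our one tool, Lemma~\ref{lm:sqrt}, is not new. It is a square-root form of the two-sample symmetrization step in the relative deviation bounds of Vapnik \cite{vapnik} and Anthony and Shawe-Taylor \cite{ast}; see \cite{cgm,portier} for later treatments. Conditioning on discordant pairs goes back to McNemar \cite{mcnemar}, the bound for random signs is a case of Hoeffding's inequality \cite{hoeffding}, and binomial tails on the square-root scale appear in Okamoto \cite{okamoto}. In learning theory the second sample is an artificial one, and introducing it takes work. Here the procedure already supplies both samples. What we add is the reduction of \eqref{eq:orig} to this lemma.

\section{Preliminaries}
Hypothesis $i$ has a p-value $P_i$, a feature $\mathbf{X}_i\in\mathcal{X}$ and an unobserved label $H_i$, equal to $0$ for a null and $1$ for an alternative. As in \cite{xia}, the $n$ triples $(P_i,\mathbf{X}_i,H_i)$ are i.i.d., and $P_i$ is uniform on $(0,1)$ given $\mathbf{X}_i$ and $H_i=0$. Their distribution is otherwise arbitrary.

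\begin{definition} (Counts and FDP)
A rule is a measurable function $t:\mathcal{X}\to\mathbb{R}$. On a set $S$ of hypotheses, its number of discoveries, its number of false discoveries and its mirroring estimate are
\[
D_S=\sum_{i\in S}\I_{\{P_i<t(\mathbf{X}_i)\}},\qquad
FD_S=\sum_{i\in S}\I_{\{P_i<t(\mathbf{X}_i),\,H_i=0\}},\qquad
\widehat{FD}_S=\sum_{i\in S}\I_{\{P_i>1-t(\mathbf{X}_i)\}}.
\]
We write $FDP_S=FD_S/D_S$, with $0/0=0$.
\end{definition}

The map $p\mapsto 1-p$ preserves the uniform distribution. Hence every fixed rule satisfies
\begin{equation}\label{eq:sym}
\P\big(P_i<t(\mathbf{X}_i),\,H_i=0\big)=\P\big(P_i>1-t(\mathbf{X}_i),\,H_i=0\big).
\end{equation}

\section{Algorithm Description}\label{sec:alg}
We recall the procedure to which the theorem refers \cite[Sec.~5]{xia}. Fix $\alpha\in(0,1)$ and a constant $c_0>0$. Independently of the data, split the hypotheses into $M$ folds of size $m=n/M$ and assign to each fold $j$ another fold $j'$. In round $j$, fold $j$ is the testing set ($te$), fold $j'$ is the cross validation set ($cv$), and the other folds form the training set. The round has three steps.
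\begin{enumerate}
\item Compute at most $L$ candidate rules from the training set, possibly using independent randomness.
\item Call a candidate \emph{admissible} if
\begin{equation}\label{eq:adm}
\widehat{FD}_{cv}\le\alpha D_{cv}\qquad\text{and}\qquad D_{cv}>c_0m.
\end{equation}
\item Apply an admissible candidate with the largest $D_{cv}$ to the testing set. If none is admissible, make no discoveries there.
\end{enumerate}
The \emph{overall FDP} is the fraction of nulls among the discoveries of all $M$ rounds, and is $0$ if there are no discoveries. In \cite{xia} the candidates come from a neural network, but the training method plays no role below.

\section{Theoretical Guarantees}
The fluctuations of a binomial count depend on its mean. Those of its square root can be bounded without knowing the mean.

\begin{lemma}\label{lm:sqrt} (Square-root comparison)
If $U$ and $V$ are independent $\mathrm{Bin}(m,p)$ variables and $s>0$, then
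\[
\P\big(\sqrt U>\sqrt V+s\big)\le e^{-s^2/2}.
\]
\end{lemma}

Using the lemma once for the numerator of the FDP and once for its denominator gives the main result.

\begin{theorem}\label{thm:main} (FDP control)
Let $\beta\in(0,1)$ and
\[
\varepsilon=\sqrt{\frac{8M}{c_0\,\alpha n}\log\frac{2ML}{\beta}}.
\]
With probability at least $1-\beta$, the procedure of Sec.~\ref{sec:alg} has overall FDP less than $(1+\varepsilon)^2\alpha$.
\end{theorem}

\begin{remark} (Recovering the original statement)
Theorem~\ref{thm:main} gives $\Delta=2\varepsilon+\varepsilon^2$. For $\varepsilon\le2$ this is at most $4\varepsilon$, which is \eqref{eq:orig}, with $c_0$ absorbed in the $O(\cdot)$ as in \cite{xia}. This covers the whole range in which \eqref{eq:orig} is derived there. Indeed, that derivation requires
\[
\delta_1=\sqrt{\frac{2}{\alpha m\underline q}\log\frac{4ML}{\beta}}<1
\]
for a number $0<\underline q<c_0$, and then $\varepsilon<2\delta_1<2$. Theorem~\ref{thm:main} also holds for large $\varepsilon$. In that range a term of order $\varepsilon^2$ is unavoidable (Supp.\ Sec.~\ref{sec:quad}).
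\end{remark}

\begin{remark} (A bound computable from the data)
The first two inequalities of \eqref{eq:chain} in the proof do not use admissibility. Thus, with probability at least $1-\beta$, every candidate with $D_{cv}>0$, in every round, satisfies
\[
\sqrt{FDP_{te}}\le\sqrt{\frac{\widehat{FD}_{cv}}{D_{cv}}}+\sqrt{\frac{8\log(2ML/\beta)}{D_{cv}}}.
\]
This bound does not involve $c_0$, and it is valid however the candidate is selected.
\end{remark}

\section{Discussion}
The FDP guarantee of \texttt{NeuralFDR} rests on two symmetries: a null p-value can be reflected, and a testing hypothesis can be exchanged with a cross validation hypothesis. We have aimed for a short argument and have not optimized the constant $8$. Like the original theorem, ours concerns i.i.d.\ hypotheses and a finite list of candidates fixed by the training step. The results of \cite{xia} on weak dependence and on the optimal threshold are separate statements, which we have not revisited.

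\clearpage
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\setcounter{section}{0}

\section{Proofs of the Theoretical Results}

\subsection{Proof of Lemma \ref{lm:sqrt}}\label{sec:pf_lemma}
\begin{proof}
Pair the $m$ trials of $U$ with those of $V$, and let $N\le U+V$ be the number of pairs whose two outcomes differ. If $\sqrt U>\sqrt V+s$, then $N\ge1$ and
\[
U-V=\big(\sqrt U-\sqrt V\big)\big(\sqrt U+\sqrt V\big)>s\sqrt{U+V}\ge s\sqrt N .
\]
Condition on which pairs differ, with $N\ge 1$. The pairs are independent, and the outcomes $(1,0)$ and $(0,1)$ are equally likely, so $U-V$ is now a sum of $N$ independent fair signs. By Markov's inequality for $e^{s(U-V)/\sqrt N}$, the conditional probability that $U-V>s\sqrt N$ is at most
\[
e^{-s^2}\cosh^N\!\big(s/\sqrt N\big)\le e^{-s^2/2},
\]
where we used $\cosh x\le e^{x^2/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf_thm}
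\begin{proof}
Let $s=\sqrt{2\log(2ML/\beta)}$. Fix a round and condition on the split and on that round's training step. The candidates are now fixed, while the testing and cross validation sets remain independent i.i.d.\ samples of size $m$.

For each candidate, $D_{cv}$ and $D_{te}$ are independent binomials with the same parameters. By \eqref{eq:sym}, so are $FD_{te}$ and the number of nulls counted in $\widehat{FD}_{cv}$, and that number is at most $\widehat{FD}_{cv}$. By Lemma~\ref{lm:sqrt}, each of the inequalities
\begin{equation}\label{eq:two}
\sqrt{D_{cv}}\le\sqrt{D_{te}}+s,\qquad\qquad \sqrt{FD_{te}}\le\sqrt{\widehat{FD}_{cv}}+s
\end{equation}
fails with probability at most $\beta/(2ML)$. So some inequality fails in this round with probability at most $\beta/M$, conditionally and hence unconditionally. With probability at least $1-\beta$, therefore, \eqref{eq:two} holds for all candidates in all rounds.

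On this event, take any admissible candidate and let $r=\sqrt{FDP_{te}}$. Then $r\le1$ and $r\sqrt{D_{te}}=\sqrt{FD_{te}}$. Multiply the first inequality in \eqref{eq:two} by $r$, then apply the second, then \eqref{eq:adm}:
\begin{equation}\label{eq:chain}
r\sqrt{D_{cv}}\;\le\;\sqrt{FD_{te}}+s\;\le\;\sqrt{\widehat{FD}_{cv}}+2s\;\le\;\sqrt{\alpha D_{cv}}+2s .
\end{equation}
Since $D_{cv}>c_0m$, this gives $r<\sqrt\alpha+2s/\sqrt{c_0m}=(1+\varepsilon)\sqrt\alpha$. Thus every fold has FDP less than $(1+\varepsilon)^2\alpha$. The overall FDP is either $0$ or a weighted average of the FDPs of the folds, so it obeys the same bound.
\end{proof}

\section{The Quadratic Term Is Necessary}\label{sec:quad}
This section is not needed for Theorem~\ref{thm:main}. It shows that no proof could give $\Delta=O(\varepsilon)$ uniformly over unbounded $\varepsilon$.

\begin{proposition} (Very small nominal levels)
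Let $M=3$, $L=1$, $c_0=1/4$ and $\beta=1/5$. For all large $n=3m$ there are a distribution and a candidate rule such that, for every $\alpha\in(0,1)$, the overall FDP is at least $1/n$ with probability greater than $\beta$. Consequently, any valid $\Delta$ satisfies
\[
\Delta>\frac1{\alpha n}-1=\frac{\varepsilon^2}{96\log30}-1 .
\]
\end{proposition}

\begin{proof}
Let $m\ge2$ and let the feature be constant. Make each hypothesis null with probability $1/2$, let alternative p-values be uniform on $(0,1/m)$, and use the candidate $t\equiv1/m$. A hypothesis is then a discovery with probability at least $1/2$. It is a false discovery with probability $1/(2m)$, and it is counted by the mirroring estimate with probability $1/(2m)$.

Put $a_m=(1-\frac1{2m})^m$. In round $1$, the events $\widehat{FD}_{cv}=0$ and $FD_{te}\ge1$ are independent, with probabilities $a_m$ and $1-a_m$. Chebyshev's inequality gives $\P(D_{cv}\le m/4)\le4/m$. Hence the candidate is admissible and makes a false discovery with probability at least
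\[
a_m(1-a_m)-\frac4m\;\longrightarrow\; e^{-1/2}\big(1-e^{-1/2}\big)>0.23>\beta .
\]
On that event the overall FDP is at least $1/n$.
\end{proof}

\end{document}
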